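# On the Stability of Projected Primal-Dual Dynamics on a Curved Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality can be solved by a globally projected dynamical system, which steps against the vector field $F$, projects the result onto the constraint set, and moves towards the projected point. For the saddle field of a Lagrangian, this is the projected primal-dual dynamics. In a flat space, strong monotonicity gives exponential convergence for every gain $\alpha>0$. This paper asks what remains of that principle when the manifold is curved. Among Hadamard manifolds, the principle is shown to characterize Euclidean space: a single curved tangent plane produces periodic orbits, both for strongly monotone fields and for strongly convex programs. The step length $\alpha\|F\|$ at which convergence is lost is then determined up to a constant factor. If the curvature is at least $-K$ and $F$ is $\nu$-strongly monotone and $\ell$-Lipschitz, every trajectory with steps of length at most $\sqrt{\nu/(32K\ell)}$ converges exponentially, at a rate independent of $K$. For all sufficiently large $\ell/\nu$, there is a periodic orbit with steps of length at most $10\sqrt{\nu/(K\ell)}$. The same problem has such an orbit for every gain, so no small-gain condition restores global convergence.

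## 1 Introduction

Primal-dual (PD) dynamics solve a convex program by descending its Lagrangian in the primal variable and ascending it in the multiplier [1]. One way to keep the state in a convex set $\Omega$ is the globally projected system $\dot z=\beta\{P_\Omega[z-\alpha F(z)]-z\}$ of Friesz *et al.* [2], whose right-hand side is continuous.

The Euclidean theory of this system is well developed. Gao [3] proves global exponential stability for a $\nu$-strongly monotone, $\ell$-Lipschitz field when $\alpha<4\nu/\ell^2$. Convergence in fact needs no bound on $\alpha$ [4, 5], as can be seen by using Fukushima's regularized gap function [6] in a Lyapunov function. Bansode *et al.* [7] pose the projected PD dynamics on a Riemannian manifold. Their Theorem 3.2 states that strong monotonicity yields exponential convergence, with a first estimate for all $\alpha>0$ and a second under Gao's condition. Their metric is a constant matrix, so their manifold is flat. Alshahrani [8] studies local stability when the projection in $\mathbb R^n$ uses a state-dependent matrix.

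Less is known in the presence of curvature. The closest work is that of Kristály [9], who defines the system on a Hadamard manifold and proves exponential convergence under a hypothesis that makes the projected step a contraction. In flat space, the constants $\nu,\ell$ guarantee such a contraction only for $\alpha<2\nu/\ell^2$. Without constraints, Cai *et al.* [10] show that Riemannian gradient steps converge for strongly monotone fields, with a step size and a rate independent of curvature. With constraints, projected steps have been analysed for minimization [11, 12], where the objective serves as a Lyapunov function. Saddle fields have no such objective.

### 1.1 Motivation and contribution

The setting of [7] suggests a question: *on which manifolds does strong monotonicity make the globally projected dynamics converge, and how long may the steps be on the others?* This paper answers it for Hadamard manifolds. Strong monotonicity is a hypothesis here, and no result of [7] is used. The contributions are as follows.

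- Steps of length at most $\sqrt{\nu/(32K\ell)}$ give exponential convergence (Theorem 2.3). No contraction hypothesis and no bound on $\alpha\ell$ are needed.
- Convergence for all strongly monotone problems holds only in flat space. The same is true of the PD dynamics for strongly convex programs (Theorem 3.1).
- The order $\sqrt{\nu/(K\ell)}$ is optimal. Moreover, one fixed problem has a periodic orbit for every $\alpha>0$, so Gao's theorem does not extend to curved manifolds with any threshold in place of $4\nu/\ell^2$ (Theorem 4.1).

### 1.2 Notations and Preliminaries

Throughout, $\mathcal M$ is an $n$-dimensional Hadamard manifold: complete, simply connected and of nonpositive sectional curvature. Its distance is $d$, and $\log_z=\exp_z^{-1}$. Convexity is geodesic. The set $\Omega$ is nonempty, closed and convex, and $P_\Omega$ is the nearest-point projection. The symbol $\Gamma$ denotes parallel transport to the point $z$ along a geodesic. Riemannian norms are written $\|\cdot\|$ and coordinate norms $|\cdot|$.

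#### 1.2.1 Hadamard manifolds

**Proposition 1.1** (Standard facts; see [13, 14] for background).

1. The maps $P_\Omega$ and $\log_z$ are nonexpansive. The function $d(\cdot,\Omega)$ is convex, and so is the norm of any Jacobi field. The function $\frac12d(\cdot,\Omega)^2$ is $C^1$, with gradient $-\log_pP_\Omega(p)$ at $p$.
2. If $y=P_\Omega(p)$ and $y'\in\Omega$, then
$$\langle\log_yp,\log_yy'\rangle\le0,\qquad d(p,y')^2\ge d(p,y)^2+d(y,y')^2.\tag{1}$$
3. If the curvature is at least $-K$, the Hessian $\mathcal H$ of $\frac12d(\cdot,y)^2$ at $z$ satisfies
$$(\mathcal H-\mathrm{Id})\log_zy=0,\qquad 0\preceq\mathcal H-\mathrm{Id}\preceq\tfrac K3d(z,y)^2\,\mathrm{Id}.\tag{2}$$
4. For small $w,v\in T_z\mathcal M$,
$$d(\exp_zw,\exp_zv)^2=\|w-v\|^2-\tfrac13\sec(w,v)\|w\wedge v\|^2+O\big((\|w\|+\|v\|)^5\big).\tag{3}$$
This is the Taylor expansion of a smooth function and may be differentiated.

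Let $c$ be a unit-speed geodesic with a parallel orthonormal frame $e_1=c',e_2,\dots,e_n$. The point with *Fermi coordinates* $(s,r)$ is $\exp_{c(s)}\sum_{i\ge2}r_ie_i$. On $r=0$, the coordinate frame is orthonormal and the Christoffel symbols vanish.

Let $-\kappa(s)$ be the curvature of the plane $(e_1,e_2)$ at $c(s)$. The projection of $\exp_{c(s)}(w_1e_1+w_2e_2)$ onto $c$ is $c(s+\psi)$, with $|\psi|\le|w|$. Putting $v=\psi e_1$ in (3) and setting the $\psi$-derivative to zero gives
$$\psi=w_1-\tfrac13\kappa(s)\,w_1w_2^2+O(|w|^4).\tag{4}$$

#### 1.2.2 Variational inequalities

**Definition 1.1.** A $C^1$ vector field $F$ defined near $\Omega$ is *$\nu$-strongly monotone* on $\Omega$, with $\nu>0$, if $\langle\nabla_vF,v\rangle\ge\nu\|v\|^2$ for all $z\in\Omega$ and $v\in T_z\mathcal M$. It is *monotone* if this holds with $\nu=0$. It is *$\ell$-Lipschitz* on $\Omega$ if $\|\nabla_vF\|\le\ell\|v\|$ for the same $z,v$.

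The problem $\mathrm{VI}(F,\Omega)$ asks for $z^*\in\Omega$ such that
$$\langle F(z^*),\log_{z^*}y\rangle\ge0\quad\text{for all }y\in\Omega.\tag{5}$$
A strongly monotone problem has exactly one solution [15, 16].

## 2 Projected dynamics over a Hadamard manifold

### 2.1 Projected primal-dual dynamics

For $\alpha,\beta>0$, the globally projected system on $\mathcal M$ is [9]
$$\dot z=\beta\log_zP_\Omega\big(\exp_z(-\alpha F(z))\big),\qquad z(0)\in\Omega.\tag{6}$$
Its right-hand side is locally Lipschitz, and its equilibria are the solutions of (5). The convex function $d(\cdot,\Omega)^2$ cannot increase in a direction that points at $\Omega$, so $\Omega$ is forward invariant. The number $\alpha\|F(z)\|$ is called the *step length* at $z$. Since $\beta$ only rescales time, the proofs in Sections 2 and 3 take $\beta=1$.

Consider now the program
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X,\quad g_i(x)\le0\ \ (i=1,\dots,m),\tag{7}$$
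where $X\subseteq\mathcal M$ is closed and convex and $f,g_i$ are $C^2$ near $X$. The set $X$ is enforced by projection and the inequalities by multipliers. Unlike in [7], $X$ need not be the set defined by the $g_i$.

**Assumption 1.** On $X$, $\operatorname{Hess}f\succeq\mu\,\mathrm{Id}$ with $\mu>0$, and $\operatorname{Hess}g_i\succeq0$.

**Assumption 2.** Some $x\in X$ satisfies $g_i(x)<0$ for all $i$.

Let $L=f+\lambda^Tg$ and $G=(\operatorname{grad}_xL,-g)$. On $X\times\mathbb R^m_{\ge0}$, the field $G$ satisfies $\langle\nabla_vG,v\rangle\ge\mu\|v_x\|^2$, where $v_x$ is the primal part of $v$. For this field and this set, (6) is the projected PD dynamics
$$\dot x=\beta\log_xP_X\big(\exp_x(-\alpha\operatorname{grad}_xL)\big),\qquad\dot\lambda=\beta\big(\max\{\lambda+\alpha g(x),0\}-\lambda\big).\tag{8}$$

### 2.2 Stability analysis

In the rest of Section 2, the curvature is at least $-K$, and $F$ is $\nu$-strongly monotone and $\ell$-Lipschitz on $\Omega$. The first lemma compares a geodesic triangle with a flat one.

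**Lemma 2.1.** For any $w,v\in T_z\mathcal M$, the points $p=\exp_zw$ and $y=\exp_zv$ satisfy
$$\|\Gamma\log_py-(v-w)\|\le\tfrac K3\max\{\|v\|,d(p,y)\}\,\|v\|\,\|w\|.$$

*Proof.* Work in a parallel frame along $c(s)=\exp_z(sw)$, and put $Y(s)=\log_{c(s)}y$. Then $Y'=-\mathcal H_sw$, where $\mathcal H_s$ is the Hessian in (2) at $c(s)$. The vector to be estimated is therefore $-\int_0^1(\mathcal H_s-\mathrm{Id})w\,ds$. By (2), the integrand has norm at most $\frac K3\|Y\|\,\|Y\wedge w\|$.

Since $\log_{c(s)}z=-sw$ and $\log_{c(s)}$ is nonexpansive, $\|Y+sw\|\le\|v\|$. Hence $\|Y\wedge w\|\le\|v\|\|w\|$. Convexity of the distance gives $\|Y\|\le\max\{\|v\|,d(p,y)\}$. ∎

For $z\in\Omega$, write
$$w=-\alpha F(z),\quad p=\exp_zw,\quad y=P_\Omega(p),\quad v=\log_zy,\quad u=\log_zz^*,\quad\rho=\|u\|,$$
so that $\dot z=v$. Put also
$$a=\alpha\nu,\qquad l=\alpha\ell,\qquad q=\langle w-v,v\rangle,\qquad\Delta=\langle w,u\rangle.$$

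The Lyapunov function has three ingredients. The first is the intrinsic form of the gap function of [6],
$$\gamma(z)=\tfrac12\|w\|^2-\tfrac12d(p,\Omega)^2.$$
Inequality (1) with $y'=z$, together with $d(p,y)\ge\|w-v\|$, gives
$$\|v\|\le\|w\|,\qquad d(p,y)\le\|w\|,\qquad\tfrac12\|v\|^2\le\gamma\le q+\tfrac12\|v\|^2.\tag{9}$$
In particular, $q\ge0$.

The second is the radial primitive from the Poincaré lemma,
$$\sigma(z)=\alpha\int_0^1\langle F(c(s)),c'(s)\rangle\,ds,$$
where $c:[0,1]\to\Omega$ is the geodesic from $z^*$ to $z$. By (5), the integrand is nonnegative at $s=0$, and its derivative is at least $\nu\rho^2$. Therefore
$$0\le\sigma\le\Delta,\qquad\Delta\ge a\rho^2.\tag{10}$$

The third is a softened distance. Fix $b>0$ with $\delta:=Kb^2\le\frac12$, and set
$$S=\sqrt{1+\rho^2/b^2},\qquad U=b^2(S-1).$$
When $K=0$, the value $b=\infty$ is allowed, with $\delta=0$, $S=1$ and $U=\rho^2/2$.

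**Lemma 2.2.** At every $z\in\Omega$ with $\|w\|\le b$,
$$\dot\gamma\le-q-a\|v\|^2+\delta(1+l)\|v\|^2,\tag{11}$$
$$\dot U\le-\Delta/S+q+\delta\|v\|\,(\rho/S+\|v\|),\tag{12}$$
$$\dot\sigma\le-\|v\|^2+l\rho\|v\|.\tag{13}$$

*Proof.* *Inequality (11).* Let $w'=-\alpha\nabla_vF$. Then $\dot p=Z(1)$, where $Z$ is the Jacobi field along $\exp_z(sw)$ with $Z(0)=v$ and $Z'(0)=w'$. In a parallel frame, $Z''\perp w$ and $\|Z''\|\le\delta\|Z\|$. Thus
$$\|Z(s)-v-sw'\|\le\tfrac\delta2\max_{[0,1]}\|Z\|,$$
which gives $\max\|Z\|\le\frac43(\|v\|+\|w'\|)$. Consequently
$$\Gamma\dot p=v+w'+e',\qquad e'\perp w,\qquad\|e'\|\le\tfrac23\delta(1+l)\|v\|.$$

By Lemma 2.1 and (9), $\Gamma\log_py=v-w+e$ with $\|e\|\le\frac\delta3\|v\|$. Also, $v+e=\Gamma(\log_py-\log_pz)$ has norm at most $\|v\|$. Now
$$\dot\gamma=\langle w,w'\rangle+\langle\log_py,\dot p\rangle=\langle v,w'\rangle-q+\langle e,v+w'\rangle+\langle v+e,e'\rangle.$$
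The first term is at most $-a\|v\|^2$. The last two sum to at most $\delta(1+l)\|v\|^2$.

*Inequality (12).* Let $\bar u=u/S$ and $y'=\exp_z\bar u$. Then $\|\bar u\|\le b$ and $\dot U=-\langle\bar u,v\rangle$, and $y'\in\Omega$ by convexity. Lemma 2.1, applied along the geodesic from $z$ to $y$, gives
$$\Gamma\log_yp=w-v+r_1,\qquad\|r_1\|\le\tfrac\delta3\|v\|,$$
$$\Gamma\log_yy'=\bar u-v+r_2,\qquad\|r_2\|\le\tfrac K3(\|\bar u\|+\|v\|)\|\bar u\|\|v\|.$$
By (1), these two vectors have a nonpositive inner product. Hence
$$\langle w-v,\bar u-v\rangle\le\|r_1\|\|\bar u-v\|+d(y,p)\|r_2\|\le\delta\|v\|(\|\bar u\|+\|v\|).$$
The left side equals $\Delta/S+\dot U-q$.

*Inequality (13).* Let $Z$ now be the Jacobi field along the geodesic $c$ from $z^*$ to $z$ with $Z(0)=0$ and $Z(1)=v$. Differentiating $\sigma$ and integrating by parts yields
$$\dot\sigma=-\langle w,v\rangle+\alpha\int_0^1\big(\langle\nabla_ZF,c'\rangle-\langle\nabla_{c'}F,Z\rangle\big)\,ds.$$
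Here $\langle w,v\rangle=q+\|v\|^2\ge\|v\|^2$. Convexity of $\|Z\|$ gives $\|Z(s)\|\le s\|v\|$, so the last term is at most $l\rho\|v\|$. ∎

**Remark 1.** For $K=0$, the error vectors vanish. Then (11) and (12) hold with $a=\delta=0$ for any monotone $F$ and any solution $z^*$.

### 2.3 Exponential stability

**Theorem 2.3.** Let
$$b=\sqrt{\frac{\nu}{32K\ell}},\qquad V=\tfrac12\rho^2+2S\gamma+\frac{2\gamma^2}{b^2}+\frac{\nu}{\alpha\ell^2}\,\sigma.$$
For all $\alpha,\beta>0$, every trajectory of (6) whose step length never exceeds $b$ satisfies
$$d(z(t),z^*)\le\sqrt{2V(z(0))}\;e^{-\beta\min\{1,\alpha\nu\}t/6}.\tag{14}$$
In particular, (14) holds for all trajectories if $K=0$ or if $\alpha\sup_\Omega\|F\|\le b$.

The function $V$ is continuous and vanishes at $z^*$. In these two cases, (14) therefore gives Lyapunov stability as well. The estimate has the same form as the first one in [7, Theorem 3.2].

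*Proof.* Put $k=\nu/\ell\le1$ and $\vartheta=a/l^2$. Then $\delta\le k/32$ and $k=\vartheta l=\sqrt{a\vartheta}$. Write $V=\Theta+\vartheta\sigma$. Direct differentiation gives
$$\dot\Theta=(S+2\gamma/b^2)(\dot U+2\dot\gamma).$$
The first factor lies in $[S,2S]$, because $0\le2\gamma\le b^2$. Since $\delta l\le a/32$, inequalities (11) and (12) give
$$\dot U+2\dot\gamma\le-\Delta/S-q-\tfrac32a\|v\|^2+\delta\rho\|v\|/S+3\delta\|v\|^2.$$

Multiply the negative terms by $S$ and the positive terms by $2S$. From $S\le1+\rho/b$ and $\|v\|\le b$ it follows that $S\|v\|^2\le\|v\|^2+\rho\|v\|$. Adding $\vartheta$ times (13) then gives
$$\dot V\le-\Delta-S\big(q+\tfrac32a\|v\|^2\big)-\vartheta\|v\|^2+(k+8\delta)\rho\|v\|+6\delta\|v\|^2.$$
The last two terms are controlled by
$$(k+8\delta)\rho\|v\|\le\tfrac54\sqrt{a\vartheta}\,\rho\|v\|\le\tfrac a2\rho^2+\tfrac{25}{32}\vartheta\|v\|^2,\qquad6\delta\le\tfrac3{32}(a+\vartheta).$$
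Using (10) and $S\ge1$,
$$\dot V\le-\tfrac12\Delta-S\big(q+a\|v\|^2\big).$$

On the other hand, (9), (10) and $\vartheta\le1/a$ give
$$V\le\tfrac12\rho^2+3S\gamma+\vartheta\sigma\le\frac{3}{2a}\Delta+3S\big(q+\tfrac12\|v\|^2\big).$$
Hence $\dot V\le-\frac13\min\{1,a\}V$. Since $V\ge\rho^2/2$, (14) follows. ∎

## 3 Periodic orbits over a curved manifold

Some restriction on the problem is needed on every manifold that is not flat.

**Theorem 3.1.** Fix $\alpha,\beta>0$. For a Hadamard manifold $\mathcal M$, the following are equivalent.

- (a) $\mathcal M$ is flat.
- (b) For every $\Omega$ and every field $F$ that is strongly monotone and Lipschitz on $\Omega$, all trajectories of (6) converge to $z^*$.
- (c) For every program (7) satisfying Assumptions 1 and 2, the primal part of every trajectory of (8) converges to the minimizer.

If $\mathcal M$ is not flat, (b) and (c) have counterexamples with smooth data and with $\Omega$, respectively $X$, compact and containing the solution in its interior. Each has a nonconstant periodic orbit and a nonempty open set of initial points from which convergence fails.

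### 3.1 A trapping region

The following lemma is a form of the classical averaging argument [17]. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Let $H>0$ be smooth on $\mathbb R^2\setminus\{0\}$ and positively homogeneous of positive degree. Let $C_1,C_2$ be level curves of $H$, with $C_1$ inside $C_2$. Let $\mathcal A\subset\mathbb R^2\setminus\{0\}$ be a compact annulus whose interior contains both curves and the region between them.

**Lemma 3.2.** Consider a family of locally Lipschitz systems in variables $(\xi,\zeta)\in\mathcal A\times B_\varepsilon$, where $B_\varepsilon$ is a closed ball. Suppose that $\zeta$ cannot leave $B_\varepsilon$ while $\xi\in\mathcal A$. Suppose also that, after a constant rescaling of time,
$$\dot\xi=J\nabla H(\xi)+\varepsilon W(\xi)+o(\varepsilon)$$
uniformly, with $W$ smooth. For a level curve $C$, let
$$\mathcal I(C)=\int\nabla H\cdot W\,dt,$$
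taken over one period of $\dot\xi=J\nabla H$ on $C$.

If $\mathcal I(C_1)>0>\mathcal I(C_2)$, then for small $\varepsilon$ there is a compact forward invariant set $\mathcal A_\varepsilon\times B_\varepsilon$ that contains a periodic orbit. The annulus $\mathcal A_\varepsilon$ is bounded by curves within $O(\varepsilon)$ of $C_1$ and $C_2$. On every trajectory in this set, $\xi$ winds around the origin infinitely often.

*Proof.* The polar angle $\theta$ of $\xi$ satisfies $\dot\theta=\xi\cdot\nabla H/|\xi|^2+O(\varepsilon)$, which is bounded below by a positive constant. Therefore
$$\frac{dH}{d\theta}=\varepsilon\phi(H,\theta)+o(\varepsilon),\qquad\int_0^{2\pi}\phi(H_i,\theta)\,d\theta=\mathcal I(C_i),$$
where $\phi$ is smooth and $H_i$ is the value of $H$ on $C_i$.

Let $\chi_i$ be a periodic primitive of $\phi(H_i,\cdot)-\mathcal I(C_i)/2\pi$. On the curve $H=H_i+\varepsilon\chi_i(\theta)$,
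$$\frac{d}{d\theta}(H-\varepsilon\chi_i)=\frac{\varepsilon\,\mathcal I(C_i)}{2\pi}+o(\varepsilon).$$
So trajectories cross both curves into the annulus $\mathcal A_\varepsilon$ between them. The section $\theta=0$ of $\mathcal A_\varepsilon\times B_\varepsilon$ is an interval times a ball. Its return map is continuous, and Brouwer's theorem gives a fixed point. ∎

If there is no variable $\zeta$ and the two signs are reversed, the same argument in backward time gives a periodic orbit.

In the next two subsections, $\alpha=1$, and $e_1,e_2\in T_o\mathcal M$ are orthonormal vectors spanning a plane of curvature $-\kappa<0$.

### 3.2 Strongly monotone fields

The example is a fast rotation inside a small, slightly asymmetric ball.

**Proposition 3.3.** There are a compact convex neighbourhood $\Omega$ of $o$ and a smooth field $F$, strongly monotone on $\Omega$ with $F(o)=0$, for which (6) has a trapping region as in Lemma 3.2 that does not contain $o$.

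*Proof.* Use normal coordinates $z=(z_\parallel,z_\perp)\in\mathbb R^2\times\mathbb R^{n-2}$ at $o$, with $\mathbb R^2$ spanned by $e_1,e_2$. Extend $J$ by zero on $\mathbb R^{n-2}$. The metric is $\mathrm{Id}+O(|z|^2)$ and the Christoffel symbols are $O(|z|)$.

*Step 1: the set.* Put
$$H(w)=|w|\exp\Big(\tau\Big[\frac{w_2}{|w|}+\frac{2w_1w_2}{|w|^2}\Big]\Big).$$
For small $\tau>0$, this is the support function of a smooth, positively curved convex body $E$ close to the unit ball. The point of $E$ that maximizes the scalar product with $w\ne0$ is $\nabla H(w)$. Since $H$ is even in $w_\perp$, the map $\nabla H$ sends $\mathbb R^2\setminus\{0\}$ into $\mathbb R^2$.

With $e_\theta=(\cos\theta,\sin\theta)$, let
$$h(\theta)=H(e_\theta)=e^{\tau(\sin\theta+\sin2\theta)}.$$
Fix $\tau$ so small that also $h+h''>0$ and $\max h<2\min h$.

Take $\Omega=\varepsilon E$. The squared gauge of $E$ is $C^1$ and has a uniformly positive Euclidean Hessian away from $0$. Its Riemannian Hessian differs from that by $O(|z|^2)$. It is therefore geodesically convex near $o$, and $\Omega$ is convex for small $\varepsilon$.

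*Step 2: the field.* Let $N=\varepsilon^{-9/4}$ and $\xi=NJz\in\mathbb R^2$. Let $D$ be a smooth nondecreasing function on $[0,\infty)$ that vanishes near $0$ and is eventually constant. It is chosen in Step 4, independently of $\varepsilon$. Define
$$F(z)=-\xi-\varepsilon D(|\xi|)J\xi+\varepsilon^{-1/2}z.$$

The first term is linear and skew. The second equals $\varepsilon ND(N|z_\parallel|)z_\parallel$, which is the Euclidean gradient of a convex function. Their sum $F_0$ is thus monotone in the Euclidean sense. It vanishes at $0$ and has Jacobian $O(N)$. On $\Omega$, it follows that
$$\langle\nabla_vF_0,v\rangle\ge-O(N\varepsilon^2)\|v\|^2=-O(\varepsilon^{-1/4})\|v\|^2.$$
The third term is $\varepsilon^{-1/2}\operatorname{grad}\frac12d(\cdot,o)^2$, which is $\varepsilon^{-1/2}$-strongly monotone. Hence $F$ is strongly monotone on $\Omega$ for small $\varepsilon$.

*Step 3: the dynamics.* Let $\xi$ lie in a fixed annulus $\mathcal A$, and let $|z_\perp|\le\varepsilon^{7/4}$. Then $z=O(\varepsilon^{7/4})$ lies in $\Omega$, and
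$$w=-F(z)=\xi+\varepsilon DJ\xi+O(\varepsilon^{5/4}).$$

Let $y=P_\Omega(\exp_zw)$, and let $-\mathcal G$ be the Euclidean gradient of $\frac12d(\exp_zw,\cdot)^2$ at $y$. As a function of $(z,w,y)$, the vector $\mathcal G$ is smooth, and it equals $w+O(|z|^2)$ when $y=z$. Since $z$ and $y$ are $O(\varepsilon)$,
$$\mathcal G=w-Q(w)(y-z)+O(\varepsilon^2),$$
where $Q(w)$ is the Hessian of $\frac12d(\exp_ow,\cdot)^2$ at $o$.

First-order optimality of $y$ on $\varepsilon E$ says that $y=\varepsilon\nabla H(\mathcal G)$. Write $\eta=\nabla H(\xi)\in\mathbb R^2$. From $\mathcal G=\xi+O(\varepsilon)$ we get $y=\varepsilon\eta+O(\varepsilon^2)$. Substituting this back gives
$$y=\varepsilon\eta+\varepsilon^2\nabla^2H(\xi)\big(DJ\xi-Q(\xi)\eta\big)+O(\varepsilon^{9/4}).$$

Moreover, $\dot z=\log_zy=y-z+O(\varepsilon^3)$. The transverse part is $\dot z_\perp=-z_\perp+O(\varepsilon^2)$, so $z_\perp$ cannot leave the ball of radius $\varepsilon^{7/4}$. Since $Jz=O(\varepsilon^{9/4})$, the planar part is
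$$\dot\xi=N\varepsilon\big[J\nabla H+\varepsilon W+O(\varepsilon^{5/4})\big],\qquad W=J\nabla^2H(\xi)\big(DJ\xi-Q(\xi)\eta\big).$$

*Step 4: the signs.* Along $\dot\xi=J\eta$ one has $\dot\eta=\nabla^2H\,J\eta$. Therefore
$$\mathcal I(C)=\oint_C\big(Q(\xi)\eta-DJ\xi\big)\cdot d\eta.$$
On the curve $H=R$,
$$\xi=\frac Rh\,e_\theta,\qquad\eta=he_\theta+h'Je_\theta,\qquad d\eta=(h+h'')Je_\theta\,d\theta.$$

By (3), the $\mathbb R^2$ block of $Q(\xi)$ is $\mathrm{Id}+\frac\kappa3(J\xi)(J\xi)^T+O(|\xi|^3)$. The identity contributes $\oint\eta\cdot d\eta=0$. Integration by parts now gives
$$\oint Q\eta\cdot d\eta=\frac{\kappa R^2}3\int_0^{2\pi}\frac{h'(h+h'')}{h^2}\,d\theta+O(R^3)=\frac{\kappa R^2}3\int_0^{2\pi}\Big(\frac{h'}h\Big)^3d\theta+O(R^3).$$
Since $\int_0^{2\pi}(\cos\theta+2\cos2\theta)^3d\theta=3\pi$, this equals $\pi\kappa\tau^3R^2+O(R^3)$. Fix $R$ so small that it is positive.

The curves $C_1=\{H=R\}$ and $C_2=\{H=2R\}$ are strictly separated by a circle about $0$, because $\max h<2\min h$. Choose $D$ to be zero on $C_1$ and a large constant on $C_2$. Since $\oint J\xi\cdot d\eta>0$, this gives $\mathcal I(C_1)>0>\mathcal I(C_2)$, and Lemma 3.2 applies. ∎

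### 3.3 Strongly convex programs

**Proposition 3.4.** There is a program (7) with $m=1$, with $X$ a compact neighbourhood of $o$ and with unique saddle point $(o,1)$, that satisfies Assumptions 1 and 2 and for which (8) has a trapping region as in Lemma 3.2. No trajectory in this region has $x(t)\to o$.

*Proof.* Use Fermi coordinates $(s,r)$ along the geodesic $c$ with $c(0)=o$ and $c'(0)=e_1$. Define
$$g=s+r_2+\frac{\varepsilon^2s^2}2+\frac{|r|^2}{\varepsilon^2},\qquad f=-s-r_2+sr_2+\frac{s^6}{6\varepsilon}+\frac{\varepsilon^2s^2}2+\frac{|r|^2}{\varepsilon^2}.$$
Let $X$ be the closed $\varsigma$-neighbourhood of the segment $X_0=c([-1,1])$. It is convex.

On $X_0$, Riemannian and coordinate Hessians agree, and those of $f$ and $g$ are positive definite. Assumption 1 therefore holds for small $\varsigma$. Assumption 2 holds at $c(-\frac12)$. At the interior point $o$, one has $g=0$ and $\operatorname{grad}f=-\operatorname{grad}g\ne0$. Thus $(o,1)$ is the unique saddle point.

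Let $\xi=(s,\lambda-1)/\sqrt\varepsilon$ lie in a fixed annulus. First evaluate (8) on $r=0$, with $X_0$ in place of $X$. Then $-\operatorname{grad}_xL=w_1e_1+w_2e_2$, where
$$w_1=-\sqrt\varepsilon\big(\xi_2+\varepsilon\xi_1^5+O(\varepsilon^2)\big),\qquad w_2=-\sqrt\varepsilon(\xi_1+\xi_2).$$
Since $\lambda+g>0$, the dual equation is $\dot\lambda=g$. By (4),
$$\dot\xi=J\xi+\varepsilon\Big(\tfrac\kappa3\xi_2(\xi_1+\xi_2)^2-\xi_1^5,\ 0\Big)+O(\varepsilon^{3/2}).\tag{15}$$

For every $p$, the point $P_X(p)$ lies on the geodesic from $p$ to $P_{X_0}(p)$, within $\varsigma$ of the latter. By uniform continuity, $\varsigma=\varsigma(\varepsilon)$ can be chosen so small that (15) holds for the true system on all of $|r|\le\varsigma$. The variable $r$ cannot leave this ball, because $X$ is invariant.

Take $H=|\xi|^2/2$. On the circle of radius $R$,
$$\mathcal I=\frac{\pi\kappa}6R^4-\frac{5\pi}8R^6,$$
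which is positive for small $R$ and negative for large $R$. Lemma 3.2 applies. In the trapping region, $\xi$ winds around an annulus forever, so $s(t)$ does not tend to $0$. ∎

*Proof of Theorem 3.1.* Suppose that $\mathcal M$ is flat. Then (b) is Theorem 2.3 with $K=0$.

For (c), Assumptions 1 and 2 provide a saddle point $z^*=(x^*,\lambda^*)$. The argument for (10) gives $\Delta\ge\alpha\mu\,d(x,x^*)^2$. By Remark 1,
$$\frac d{dt}\big(\gamma+\tfrac12\rho^2\big)\le-\alpha\mu\,d(x,x^*)^2.$$
So the trajectory and its velocity are bounded, and $d(x,x^*)^2$ is integrable. Barbalat's lemma gives $x(t)\to x^*$.

If $\mathcal M$ is not flat, Propositions 3.3 and 3.4 give the counterexamples for $\alpha=1$. Dividing $F$, or $f$ and $g$, by $\alpha$ gives them for any gain. ∎

## 4 An example at the critical step length

The following example shows that Theorem 2.3 is optimal up to a constant factor. Let $\mathbb H^2_K$ be the hyperbolic plane of curvature $-K$.

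**Theorem 4.1.** There is an absolute constant $k_0>0$ with the following property. Let $K>0$ and $0<\nu\le k_0\ell$. Then there are a closed convex set $\Omega\subset\mathbb H^2_K\times\mathbb R$ and a field $F$, $\nu$-strongly monotone and $\ell$-Lipschitz on $\Omega$, such that for **every** $\alpha,\beta>0$ the system (6) has a nonconstant periodic orbit on which
$$\alpha\|F\|\le10\sqrt{\frac{\nu}{K\ell}}.$$

*Proof.* Write the metric as $\cosh^2(\sqrt Kr)\,ds^2+dr^2+d\lambda^2$, and let $\Omega=\{r=0\}$. With $\omega=\sqrt{(\ell^2-\nu^2)/3}$, define in coordinates
$$F(s,r,\lambda)=\nu\,(s,r,\lambda)+\omega\,(\lambda-r,\ s+\lambda,\ -s-r).$$
On $\Omega$, the covariant derivative of $F$ is $\nu\,\mathrm{Id}$ plus a skew matrix of norm $\sqrt3\,\omega$. So $F$ has the required constants, and $z^*=0$.

In a right triangle of curvature $-1$, the hyperbolic tangent of a leg equals that of the hypotenuse times the cosine of the angle between them. In that curvature, the exact form of (4) is thus
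$$\Psi(w_1,w_2)=\operatorname{artanh}\big(w_1\tanh|w|/|w|\big).$$
Put $\varepsilon=\nu/\omega$ and $\xi=\sqrt K\alpha\omega\,(s,\lambda)$, and use $\alpha\beta\omega t$ as time. Then (6) becomes
$$\dot\xi_1=-\Psi(\varepsilon\xi_1+\xi_2,\ \xi_1+\xi_2),\qquad\dot\xi_2=\xi_1-\varepsilon\xi_2.\tag{16}$$
This system does not involve $\alpha$, $\beta$ or $K$.

Set $\xi=\sqrt\varepsilon\,\hat\xi$. By (4), on bounded sets,
$$\dot{\hat\xi}=J\hat\xi+\varepsilon\Big[-\hat\xi+\big(\tfrac13\hat\xi_2(\hat\xi_1+\hat\xi_2)^2,\ 0\big)\Big]+O(\varepsilon^{3/2}).$$
On the circle of radius $R$, one finds $\mathcal I=-2\pi R^2+\frac\pi6R^4$. This is negative at $R=3$ and positive at $R=4$. For small $\varepsilon$, Lemma 3.2 in backward time gives a periodic orbit around the origin with $|\hat\xi|\le4+O(\varepsilon)$. On this orbit,
$$K\alpha^2\|F\|^2\le\frac{\ell^2}{\omega^2}|\xi|^2=(3+\varepsilon^2)^{3/2}\,|\hat\xi|^2\,\frac\nu\ell\le\big(48\sqrt3+O(\varepsilon)\big)\frac\nu\ell.$$
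The right side is below $100\,\nu/\ell$ once $k_0$ is small. ∎

**Remark 2.** On $\Omega$, the field $F$ is the saddle field of
$$\tfrac\nu2s^2+\omega\lambda s-\tfrac\nu2\lambda^2+\omega r(s+\lambda),$$
whose restriction to $\Omega$ is a strongly convex-concave quadratic. Decreasing $\alpha$ only dilates the periodic orbit. Since $\Omega$ is a plane, no trajectory that starts outside the orbit approaches the saddle point.

**Remark 3.** If $\alpha\ell\le1$, the projected points along the orbit satisfy $|\hat\xi|\le9$, because $\|v\|\le\alpha\ell\,d(z,z^*)$. The orbit therefore survives when $\Omega$ is replaced by that compact disc, on which $\alpha\|F\|\le21\sqrt{\nu/(K\ell)}$ for small $k_0$. So the global condition $\alpha\sup_\Omega\|F\|\le b$ of Theorem 2.3 also has the optimal order.

## 5 Conclusions and discussion

Among Hadamard manifolds, the globally projected dynamics converges unconditionally only in Euclidean space. The proof of Proposition 3.3 shows why. To leading order, curvature replaces the metric of the projection by the Hessian $Q(w)$, which varies with the step. Over one turn of a rotating field, this variation can outweigh the damping supplied by strong monotonicity.

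The size of the effect has been determined. Let $b^*$ be the supremum of the step-length bounds that force convergence for all problems with constants $K,\nu,\ell$. Theorems 2.3 and 4.1 give
$$\frac1{\sqrt{32}}\sqrt{\frac\nu{K\ell}}\le b^*\le10\sqrt{\frac\nu{K\ell}}\qquad(\nu\le k_0\ell).$$
Thus the independence from curvature found in [10] for unconstrained problems has no counterpart for (6).

The two constants have not been optimized, and the upper bound is proved only for large $\ell/\nu$. Theorem 2.3 covers strongly convex-concave saddle functions, but not a Lagrangian that is linear in the multiplier. The critical step length for that case remains open, as does the case of positive curvature.
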